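\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algpseudocode,algorithm,enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\grad}{\nabla}
\newcommand{\fb}{\bar f}
\newcommand{\Ht}{\widetilde H}
\DeclareMathOperator{\tr}{tr}
\algrenewcommand\algorithmicrequire{\textbf{Input:}}

\title{Sublevel Smoothness and Optimal Parallel Rates for Flat Minima}
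\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Local smoothness information allows gradient descent to converge linearly to some very flat minima, but this can fail when the flatness differs between directions. In this work we introduce sublevel smoothness, an affine-invariant condition on a convex function with a single constant $\chi$. It holds for all convex polynomials that have a minimizer, and for sums of powers of functions that are well conditioned in unknown norms about a common zero. We determine how many iterations such problems require when each iteration may evaluate a polynomially large batch of gradients. In dimension $d$, and for $\chi$ between an absolute constant and $\sqrt d$, the answer at high accuracy is $(\chi d)^{1/3}\log(1/\epsilon)$, up to powers of $\log d$. The upper bound is a global linear rate that needs no strong convexity and no Euclidean condition number. The lower bound applies to all randomized methods, even with derivatives of every order.
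\end{abstract}

\section{Introduction}
We study the iteration complexity of the problem
\begin{align}\label{eq_prob}
\min_{x\in\R^d} f(x),
\end{align}
where $f$ is convex and twice continuously differentiable, and may be extremely flat near its minimizers. Classical linear rates for \eqref{eq_prob} depend on the ratio between a global upper bound and a global lower bound on the curvature. At a flat minimum this ratio is infinite.

Berahas, Roberts and Roosta~\cite{BRR}, building on~\cite{Mei}, showed that local information can restore a linear rate. Their local first-order smoothness oracle (LFSO) returns a number $L(x,R)$ with
\begin{align*}
|f(y)-f(x)-\grad f(x)^T(y-x)|\le \tfrac12L(x,R)\|y-x\|^2,\qquad \forall y\in B(x,R).
\end{align*}
With stepsizes of order $1/L(x,R)$, they prove global linear convergence for certain compositions $h(g(x))$. They also prove it for $\|Mx-b\|_{2p}^{2p}$ when $Mx=b$ is consistent and $M$ is almost perfectly conditioned. However, a scalar cannot record that $f$ is flatter in some directions than in others, and their iteration is sublinear already for $x_1^2+x_2^4$ (Example~\ref{ex_mixed}). Occasional long steps give a nearly linear rate in this example, by a local theory that assumes fourth-order growth~\cite{DDJ,DD}.

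It is therefore natural to ask what rate becomes possible if the oracle may be as rich as we like, provided it is computed from derivatives of $f$. To make this precise, we allow each iteration, or \emph{round}, to evaluate $f$ and its derivatives at polynomially many points, all chosen before any of the answers are seen. This is the parallel model of Nemirovski~\cite{Nem}. It includes gradient, Newton and tensor methods, and any smoothness estimate obtained by sampling around the current iterate.

Two kinds of upper bound are available in this model. Cutting plane methods need $\widetilde\bigO(d\log(1/\epsilon))$ rounds, regardless of conditioning~\cite{Vaidya}. Randomized smoothing~\cite{DBW} leads to $\widetilde\bigO(d^{1/3}\epsilon^{-2/3})$ rounds for Lipschitz functions~\cite{BJLLS,Resque,JST}, which is not a linear rate. On the other side, $\widetilde\Omega(\sqrt d)$ rounds are necessary for nonsmooth functions~\cite{BJLLS}, and lower bounds for functions that are smooth in a known norm appear in~\cite{DG}.

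In this work we measure the curvature of $f$ against its own sublevel sets. This gives a single affine-invariant constant $\chi$ (Definition~\ref{def_main}), which remains finite at many flat minima, including those that mix different orders of flatness. Our main result is that, for $\chi_0\le\chi\le\sqrt d$ with $\chi_0$ an absolute constant, the optimal number of rounds is
\begin{align}\label{eq_main}
(\chi d)^{1/3}\log(1/\epsilon),
\end{align}
up to powers of $\log d$. Theorem~\ref{thm_upper} gives the upper bound, and Theorem~\ref{thm_lower} gives the lower bound for $15\log d\le\log(1/\epsilon)\le\operatorname{poly}(d)$. To our knowledge, the best published high-accuracy bound for this class is that of cutting plane methods. Section~\ref{sec_examples} shows that the class contains $\|Mx-b\|_{2p}^{2p}$ for every $M$ and $b$, along with many non-polynomial functions. We emphasize that \eqref{eq_main} counts rounds, and not the total number of gradient evaluations.

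Several ingredients come from earlier work. The constant $\chi$ is a sublevel-set version of the Frank--Wolfe curvature constant~\cite{Jaggi}. A different affine-invariant condition number, based on one fixed change of variables, is used for variational inference in~\cite{FR}. Our inner loop is ball acceleration~\cite{Ball} of a Gaussian smoothing~\cite{BJLLS}, with the damping of~\cite{CHJJS} and the reweighted gradients of~\cite{Resque}. Our surrogate objective is related to the radial constructions of~\cite{Renegar,Fokkema}. Our covariance update is related to~\cite{KhanRue}, and plays the role of the $\ell$-position~\cite{FTJ} and of Lewis weights in regression~\cite{JLS}. The lower bound uses a randomly rotated chain~\cite{Nem,CDHS} and a smooth analogue of the wall function of~\cite{BJLLS}. The new steps are a proof that the covariance update brings the minimizer within $\bigO(\sqrt{\chi d})$ standard deviations, a hard function with the matching dependence on $\chi$, and a way to nest such functions inside flat minima without accumulating any loss in $\chi$.

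\section{Algorithmic Framework}
Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, $H[h]:=h^THh$, and $\xi$ is a standard Gaussian vector in $\R^d$. The letters $C,C_1,C_2,\ldots$ denote absolute constants, which we do not try to optimize.

\begin{definition}\label{def_main}
Let $\chi\ge1$. A convex $C^2$ function $f$ that attains its minimum $f^*$ is \emph{$\chi$-sublevel smooth} if
\begin{align}\label{eq_def}
\grad^2f(y)[z-y]\le\chi\,\big(f(y)+f(z)-2f^*\big),\qquad\forall y,z\in\R^d.
\end{align}
\end{definition}

The condition is unchanged by invertible affine changes of variables. A convex quadratic with a minimizer satisfies it with $\chi=4$, however ill-conditioned it is. The next example shows that stepsizes from an LFSO do not exploit it.

\begin{example}\label{ex_mixed}
The function $f(x)=x_1^2+x_2^4$ is $64$-sublevel smooth, by Lemma~\ref{lem_comp} below. Every LFSO for $f$ has $L(x,R)\ge2$, so the stepsizes $t_k=\eta/L$ of~\cite{BRR}, where $0<\eta<2$, are at most $1$. The second coordinate evolves as $b_{k+1}=b_k(1-4t_kb_k^2)$. From $b_0=1/4$ we get $b_{k+1}^{-2}\le b_k^{-2}+16$, so the objective after $k$ steps is at least $1/(256(k+1)^2)$.
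\end{example}

Our method works in stages. A stage starts with a point $x$ and a number $\Delta>0$ with $f(x)-f^*\le\Delta$, and defines
\begin{align*}
\fb(v):=\frac{f(x+v)-f(x)}{\Delta},\qquad \gamma(v):=\inf\{t>0:\fb(v/t)\le1\}.
\end{align*}
Then $\fb(0)=0$ and $\fb\ge-1$. The gauge $\gamma$ is finite, nonnegative, convex and positively homogeneous, and is used only in the analysis. Since $\fb$ may grow too quickly for its Gaussian averages to be estimated, we replace it by
\begin{align}\label{eq_phi}
\phi(v):=\min_{s>0}J(v,s),\qquad J(v,s):=s\fb(v/s)+2(s+1/s-2).
\end{align}

\begin{lemma}\label{lem_phi}
Suppose $f$ is $\chi$-sublevel smooth. Then \eqref{eq_phi} has a unique minimizer $s(v)$, and $\phi$ is convex and $C^2$, with $\phi\le\fb$, $\phi(0)=0$ and $\grad\phi(v)=\grad\fb(v/s(v))$. Moreover, for all $v,h\in\R^d$:
\begin{enumerate}[label=(\alph*),nosep]
\item $1\le s(v)\le\phi(v)+4$ and $\gamma(v)\le\phi(v)+4$;
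\item $\phi(v+h)\le\phi(v)+3\gamma(h)$;
\item $\grad^2\phi(v)[h]\le30\chi(1+\gamma(v))\gamma(h)^2$, and the same bound holds for $\grad^2\fb(w)[h]$ at every $w$ on the segment from $0$ to $v/s(v)$;
\item if $\phi(v)\le0$, then $\fb(v/4)\le\phi(v)/4$.
\end{enumerate}
\end{lemma}
\begin{proof}
The function $J$ is jointly convex and $C^2$, with $\partial_s^2J>0$ and $J\ge s+2/s-4$. So $s=s(v)$ exists, is unique, and is $C^1$ in $v$ by the implicit function theorem. Hence $\phi$ is convex and $\grad\phi(v)=\grad\fb(\bar v)$, where $\bar v:=v/s$, and so $\phi$ is $C^2$. Taking $s=1$ gives $\phi\le\fb$, and clearly $\phi(0)=0$.

For (a), the optimality condition reads $2(1-s^{-2})=\grad\fb(\bar v)^T\bar v-\fb(\bar v)$. The right-hand side is nonnegative by convexity, so $s\ge1$. The lower bound on $J$ gives $s\le\phi(v)+4$. Convexity also gives $\gamma(\bar v)\le\max\{1,\fb(\bar v)\}\le\fb(\bar v)+2$, and so $\gamma(v)\le s\fb(\bar v)+2s\le\phi(v)+4$.

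For (b), let $t>\gamma(h)$. By convexity of $\fb$, we have $J(v+h,s+t)\le J(v,s)+t\fb(h/t)+2t\le\phi(v)+3t$.

For (c), suppose first that $\fb(h)\le1$. Writing $h=(h-w)-(0-w)$ and using \eqref{eq_def} twice, we get $\grad^2\fb(w)[h]\le2\chi(2\fb(w)+5)$. By homogeneity,
\begin{align*}
\grad^2\fb(w)[h]\le10\chi\big(1+\max\{0,\fb(w)\}\big)\gamma(h)^2,\qquad\forall w,h\in\R^d.
\end{align*}
On the segment from $0$ to $\bar v$ we have $\fb(w)\le\max\{0,\fb(\bar v)\}\le\max\{0,\phi(v)\}\le3\gamma(v)$, which gives the claim for $\fb$. Since $\phi\le J(\cdot,s)$ with equality at $v$, we also have $\grad^2\phi(v)\preceq\grad^2\fb(\bar v)/s\preceq\grad^2\fb(\bar v)$.

For (d), part (a) gives $s\le4$, and so $\fb(v/4)\le(s/4)\fb(\bar v)\le\phi(v)/4$.
\end{proof}

In place of the scalar $L(x,R)$, we use the Hessian averaged over a Gaussian neighborhood with shape $A\in\R^{d\times d}$,
\begin{align}\label{eq_H}
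H(A):=A^T\,\E[\grad^2\phi(A\xi)]\,A=\E\big[A^T\grad\phi(A\xi)\,\xi^T\big].
\end{align}
The second expression comes from Gaussian integration by parts and needs only gradients. The growth bounds in Lemma~\ref{lem_phi}(b,c) justify this, and every differentiation under an expectation below.

Each stage first stretches the neighborhood where $H(A)$ is small and shrinks it where $H(A)$ is large. It then runs an accelerated method on the average of $\phi$ over that neighborhood. Algorithm~\ref{alg} gives the details, with parameters
\begin{align*}
\lambda=\frac1{4d},\qquad\theta=\frac1{C_1\chi},\qquad R=6\cdot10^4\sqrt{\chi d},\qquad\tau=R^{-2/3},\qquad\nu=\frac1{128R},
\end{align*}
where $C_1\ge2$ is fixed in the proof of Lemma~\ref{lem_shape}.

\begin{algorithm}[tb]
\begin{algorithmic}[1]
\Require Starting point $x_0$ and bounds $R_0$, $\Delta_0$, $\chi$.
\State Set $x=x_0$, $A=R_0I$, $\Delta=\Delta_0$.
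\For{each stage}
\State Define $\fb$ and $\phi$ from $(x,\Delta)$, and set $A\gets A/(3\sqrt d)$.\label{ln_start}
\For{$\lceil(2/\theta)\log(9dR^4)\rceil$ iterations}
\State Find $\Ht\succeq0$ with $\|\Ht-H(A)\|\le\lambda/64$.\label{ln_H}
\State Set $A\gets A(I+\theta X)$, where $X=2\lambda(\lambda I+\Ht)^{-1}-I$.\label{ln_A}
\EndFor
\State Set $A\gets A/240$, $\Phi(v):=\E\,\phi(A(v+\xi))$ and $v_0=z_0=0$.\label{ln_Phi}
\For{$k=0,\ldots,K-1$, where $K=\lceil64/\tau\rceil$}
\State Set $y_k=(1-\tau)v_k+\tau z_k$.
\State Find $h_k$ and $G_k$ such that, with $a_k:=\min\{1,\tau/\|G_k\|\}$,\label{ln_step}
\begin{align}\label{eq_step}
\|h_k\|\le1,\qquad\|G_k-\grad\Phi(y_k+h_k)\|\le\nu,\qquad\|h_k+a_kG_k/\tau\|\le\tfrac18.
\end{align}
\State Set $v_{k+1}=(1-a_k)v_k+a_k(y_k+h_k)$ and $z_{k+1}=z_k-a_kG_k/\tau^2$.
\EndFor
\State If $\fb(Av_k/4)\le-1/16$ for some $k\le K$, set $x\gets x+Av_k/8$ for one such $k$.\label{ln_accept}
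\State Set $\Delta\gets\frac{31}{32}\Delta$.
\EndFor
\end{algorithmic}
\caption{Accelerated Descent with an Adaptive Neighborhood.}\label{alg}
\end{algorithm}

\section{Convergence Analysis}
We first analyze the two inner loops of Algorithm~\ref{alg}. We then show that each of their iterations costs one round, and deduce the global rate.

\begin{assumption}\label{ass}
The function $f$ is $\chi$-sublevel smooth and has a minimizer $x^*\in B(x_0,R_0)$, and $f-f^*\le\Delta_0$ on $B(x_0,R_0)$.
\end{assumption}

Given $R_0$, one LFSO call supplies a valid value $\Delta_0=2R_0\|\grad f(x_0)\|+L(x_0,R_0)R_0^2/2$.

\subsection{Adapting the Neighborhood}
Within a stage, we write $v^*:=x^*-x$ and $V(A):=\E\,\phi(A\xi)$. Since $\fb(v^*)\le0$, we have $\gamma(v^*)\le1$.

\begin{lemma}\label{lem_shape}
Suppose $A$ is invertible and $V(A)\le1$. Then
\begin{align}\label{eq_gauge}
\E\,\gamma(A\xi)\le5\qquad\text{and}\qquad\gamma(Av)\le13\|v\|,\quad\forall v\in\R^d.
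\end{align}
The matrix $A^+$ produced by line~\ref{ln_A} is invertible, satisfies $V(A^+)\le1$, and
\begin{align}\label{eq_contract}
\|(A^+)^{-1}v^*\|^2\le(1-\theta/2)\|A^{-1}v^*\|^2+23040\,\theta\chi d.
\end{align}
\end{lemma}
\begin{proof}
The first bound in \eqref{eq_gauge} follows from Lemma~\ref{lem_phi}(a). For a unit vector $v$, conditioning on $\xi^Tv$ and using Jensen's inequality gives $\E\gamma(A\xi)\ge\E\gamma((\xi^Tv)Av)\ge\gamma(Av)/\sqrt{2\pi}$. This proves the second bound.

In particular $\gamma(A\,\cdot)$ is $13$-Lipschitz, so $\E\gamma(A\xi)^3\le C$ by Gaussian concentration. If $\|Y\|\le1$, then $\xi$ has the law of $Y\xi+(I-YY^T)^{1/2}\xi'$ for an independent copy $\xi'$. As $\gamma^3$ is convex, Jensen's inequality gives
\begin{align}\label{eq_moment}
\E\gamma(AY\xi)^3\le C,\qquad\text{whenever }\|Y\|\le1.
\end{align}

Since $\|X\|\le1$ and $\theta\le1/2$, the matrix $A^+$ is invertible. Let $H=H(A)$ and $\omega(t):=V(A(I+tX))$ for $t\in[0,1]$. By Lemma~\ref{lem_phi}(c), H\"older's inequality and \eqref{eq_moment},
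\begin{align*}
\omega''(t)\le30\chi\,\E\Big[\big(1+\gamma(A(I+tX)\xi)\big)\gamma(AX\xi)^2\Big]\le C_1\chi,
\end{align*}
which defines $C_1$. Convexity gives $\tr H=\E[\grad\phi(A\xi)^TA\xi]\ge V(A)$. Since $H\preceq\lambda I+\Ht$, we obtain
\begin{align*}
\omega'(0)=\tr(HX)=2\lambda\tr\big(H(\lambda I+\Ht)^{-1}\big)-\tr H\le2\lambda d-V(A).
\end{align*}
Therefore $V(A^+)\le(1-\theta)V(A)+\theta/2+C_1\chi\theta^2/2\le1$.

It remains to prove \eqref{eq_contract}. An eigenvalue $\mu\ge0$ of $\Ht/\lambda$ corresponds to the eigenvalue $r=(1-\mu)/(1+\mu)\ge1-2\mu$ of $X$. The function $r\mapsto(1+\theta r)^{-2}$ is $16\theta$-Lipschitz on $[-1,1]$, and is at most $1-\theta$ at $r=1$. Hence
\begin{align*}
(I+\theta X)^{-2}\preceq(1-\theta)I+32\theta\Ht/\lambda\preceq(1-\theta/2)I+128\,\theta d\,H.
\end{align*}
We apply this to $u=A^{-1}v^*$, for which $H[u]=\E\grad^2\phi(A\xi)[v^*]\le180\chi$ by Lemma~\ref{lem_phi}(c) and \eqref{eq_gauge}.
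\end{proof}

\subsection{Accelerated Descent}
The next lemma is a version of the $R^{2/3}$ bound of~\cite{Ball}, with a short proof based on the damping in~\cite{CHJJS}.

\begin{lemma}\label{lem_accel}
The second inner loop satisfies $\|v_k\|,\|y_k\|\le130R^{4/3}$. If $\|u\|\le R$ and $\Phi(0)-\Phi(u)\le7/2$, then $\Phi(v_k)\le\Phi(u)+1/8$ for some $k\le K$.
\end{lemma}
\begin{proof}
We have $\|z_{k+1}-z_k\|\le1/\tau$ and $\|v_{k+1}\|\le\max\{\|v_k\|,\|z_k\|\}+1$. So all iterates have norm at most $K/\tau+K\le130R^{4/3}$.

Let $e_k:=\Phi(v_k)-\Phi(u)$ and $E_k:=e_k+\frac{\tau^3}2\|z_k-u\|^2$, so that $E_0\le4$. By convexity,
\begin{align*}
\Phi(y_k+h_k)\le(1-\tau)\Phi(v_k)+\tau\Phi(u)+\grad\Phi(y_k+h_k)^T\big(h_k+\tau(z_k-u)\big).
\end{align*}
Using convexity again, together with \eqref{eq_step} and the update of $z_k$, we get
\begin{align*}
e_{k+1}&\le(1-a_k\tau)e_k+a_kG_k^Th_k+a_k\tau G_k^T(z_k-u)+\nu(1+\tau\|z_k-u\|),\\
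\tfrac{\tau^3}2\|z_{k+1}-u\|^2&=\tfrac{\tau^3}2\|z_k-u\|^2-a_k\tau G_k^T(z_k-u)+\tfrac1{2\tau}a_k^2\|G_k\|^2.
\end{align*}
Adding these gives
\begin{align}\label{eq_pot}
E_{k+1}\le E_k-a_k\tau e_k+\tfrac\tau2\big(\|h_k+a_kG_k/\tau\|^2-\|h_k\|^2\big)+\nu(1+\tau\|z_k-u\|).
\end{align}

Suppose that $e_k>1/8$ for all $k\le K$. If $E_k\le4$, then $\|z_k-u\|\le3R$, and the last term in \eqref{eq_pot} is at most $\tau/32$. If $a_k=1$, the two middle terms sum to at most $-\tau/8+\tau/128$. If $a_k<1$, then $\|a_kG_k/\tau\|=1$, so $\|h_k\|\ge7/8$ and they sum to at most $-3\tau/8$. In both cases $E_{k+1}\le E_k-\tau/16$. By induction $E_K\le0$, which contradicts $e_K>1/8$.
\end{proof}

\subsection{Global Convergence}
\begin{lemma}\label{lem_round}
Let $\zeta\in(0,1)$. Suppose that $\gamma(Av)\le13\|v\|$ for all $v$ in line~\ref{ln_H}, and $\gamma(Av)\le\|v\|/4$ for all $v$ in line~\ref{ln_step}. Then each of these lines can be carried out in one round, with failure probability at most $\zeta$, using $\operatorname{poly}(d,\chi,1/\zeta)$ evaluations of $f$ and $\grad f$.
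\end{lemma}
\begin{proof}
Let $g(v):=A^T\grad\phi(Av)$. By Lemma~\ref{lem_phi}(b), we have $\|g\|\le39$ in line~\ref{ln_H} and $\|g\|\le1$ in line~\ref{ln_step}.

We first approximate $g(v)$ to a given accuracy $\delta\le1$. We know that $1\le s(Av)\le4+39\|v\|$. Evaluate $f$ and $\grad f$ at $x+Av/s'$ for all $s'$ in a grid of mesh $\beta$ covering this interval, and select the first $s'$ with $\partial_sJ(Av,s')\ge0$. Then $s(Av)\le s'\le s(Av)+\beta$. By Lemma~\ref{lem_phi}(c), the vector $\hat g(v):=A^T\grad\fb(Av/s')$ is within $C\chi\beta(1+\|v\|)^2$ of $g(v)$. So $\bigO(\chi(1+\|v\|)^3/\delta)$ simultaneous evaluations suffice.

For line~\ref{ln_H}, average $\hat g(\xi_j)\xi_j^T$ over $n$ independent samples, and project onto the positive semidefinite cone in the Frobenius norm. By \eqref{eq_H}, the expected error is at most $C\sqrt d(\delta+n^{-1/2})$. Markov's inequality gives the claim.

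For line~\ref{ln_step}, write $y=y_k$ and let $\Pi$ be the projection onto the unit ball. The minimizer $h^*$ of $\Phi(y+h)+\tau\|h\|^2/2$ over this ball satisfies $h^*=-\Pi(\grad\Phi(y+h^*)/\tau)$. Also $a_kG_k/\tau=\Pi(G_k/\tau)$, and $\grad^2\Phi(v)=\E[g(v+\xi)\xi^T]$ has norm at most $1$. Since $\nu+2\nu/\tau\le1/8$, it suffices to find $h_k$ in the unit ball with $\|h_k-h^*\|\le\nu$, and then $G_k$ within $\nu$ of $\grad\Phi(y+h_k)$.

In one round, compute $\hat g(y+\xi_j)$ for $j=1,\ldots,2n$. For any $h$ in the unit ball that is independent of $\xi_j$, a Gaussian change of measure shows that
\begin{align*}
Y_j(h):=\exp\big(h^T\xi_j-\|h\|^2/2\big)\,\hat g(y+\xi_j)
\end{align*}
has mean within $\delta$ of $\grad\Phi(y+h)$, and $\E\|Y_j(h)\|^2\le4e$. Without further queries, run $w_{j+1}=\Pi(w_j-\eta(Y_j(w_j)+\tau w_j))$ from $w_1=0$, where $0<\eta\le1$. Strong convexity and the optimality of $h^*$ give
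\begin{align*}
\E\|w_{j+1}-h^*\|^2\le(1-2\eta\tau)\,\E\|w_j-h^*\|^2+4\eta\delta+20\eta^2,
\end{align*}
and so $\E\|w_{n+1}-h^*\|^2\le e^{-2\eta\tau n}+(2\delta+10\eta)/\tau$. Take $h_k=w_{n+1}$, and let $G_k$ be the average of $Y_j(h_k)$ over $j>n$. Its expected error is at most $\delta+Cn^{-1/2}$. By Markov's inequality, polynomially small $\delta$ and $\eta$ and polynomially large $n$ suffice.

Finally, $\|y\|\le130R^{4/3}$, so the expected number of evaluations is polynomial in both cases. We declare failure if a batch would exceed this polynomial bound by a factor $2/\zeta$, and allow probability $\zeta/2$ for the estimation errors.
\end{proof}

We can now state our upper bound.

\begin{theorem}\label{thm_upper}
Suppose Assumption~\ref{ass} holds and $\epsilon,\zeta\in(0,1/2]$. With probability at least $1-\zeta$, Algorithm~\ref{alg} finds $x$ with $f(x)-f^*\le\epsilon\Delta_0$ in
\begin{align*}
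\bigO\Big(\big((\chi d)^{1/3}+\chi\log(2\chi d)\big)\log(1/\epsilon)\Big)
\end{align*}
rounds, each with $\operatorname{poly}(d,\chi,\log(1/\epsilon),1/\zeta)$ evaluations of $f$ and $\grad f$.
\end{theorem}
\begin{proof}
Suppose that all estimates succeed. We show by induction that each stage starts with an invertible $A$ and with
\begin{align}\label{eq_inv}
f(x)-f^*\le\Delta,\qquad\max_{\|v\|\le1}f(x+Av)\le f(x)+\Delta,\qquad\|A^{-1}(x^*-x)\|\le R^2.
\end{align}
For the first stage this follows from Assumption~\ref{ass}.

After line~\ref{ln_start} we have $V(A)\le3\E\gamma(A\xi)\le1$ and $\|A^{-1}v^*\|^2\le9dR^4$. By Lemma~\ref{lem_shape}, the first inner loop maintains $V(A)\le1$ and ends with $\|A^{-1}v^*\|^2\le1+46080\chi d$. So after line~\ref{ln_Phi}, writing $u:=A^{-1}v^*$, we have for all $v$
\begin{align*}
\|u\|\le R,\qquad\gamma(Av)\le\|v\|/4,\qquad\phi(Av)\le\Phi(v)\le\phi(Av)+\tfrac1{16}.
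\end{align*}
Here we used \eqref{eq_gauge}, Jensen's inequality and Lemma~\ref{lem_phi}(b). Since $\phi\ge-3$ by Lemma~\ref{lem_phi}(a), we may apply Lemma~\ref{lem_accel}, and some $k$ satisfies $\phi(Av_k)\le\fb(v^*)+3/16$.

If $\fb(v^*)\le-1/2$, then Lemma~\ref{lem_phi}(d) shows that line~\ref{ln_accept} accepts a point. Any accepted point has $\fb(Av_k/8)\le-1/32$ by convexity. If no point is accepted, then $f(x)-f^*<\Delta/2$ already. In both cases the first part of \eqref{eq_inv} holds for the next stage.

Let $w=Av_k$ if $v_k$ is accepted, and $w=0$ otherwise, so that $\fb(w/4)\le0$. For $\|v\|\le1$ we have $\fb(4Av)\le1$, and hence $\fb(w/8+2Av)\le1/2$. As $\fb(w/8)\ge-1$, convexity gives $\fb(w/8+Av)-\fb(w/8)\le3/4\le31/32$. This is the second part of \eqref{eq_inv}. The third follows from $\|u-A^{-1}w/8\|\le R+17R^{4/3}\le R^2$.

Thus $\lceil32\log(1/\epsilon)\rceil$ stages suffice. Each takes $\bigO(\theta^{-1}\log(dR)+1/\tau)$ rounds, including one for line~\ref{ln_accept}. The hypotheses of Lemma~\ref{lem_round} hold until the first failed estimate, so a union bound over the rounds completes the proof.
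\end{proof}

\begin{remark}
If $\chi\le\sqrt d$, then $\chi\le(\chi d)^{1/3}$ and we obtain \eqref{eq_main}. In this range $\chi$ need not be known. We can run the guesses $1,2,4,\ldots$ up to $2\sqrt d$ in the same rounds, and keep the best point found.
\end{remark}

\section{Global Rates for Compositions and Regression}\label{sec_examples}
We now bound $\chi$ for two families of objectives with flat minima. The first extends the convex power compositions of~\cite{BRR} to several terms, each with its own exponent and its own unknown geometry.

\begin{lemma}\label{lem_comp}
Let $f=\sum_{i=1}^n g_i^{p_i}$, where the $p_i$ are positive integers and the $g_i$ are convex $C^2$ functions with $g_i(x^*)=0$. Suppose there are seminorms $\|\cdot\|_{(i)}$ and constants $0<\mu_i\le L_i$ such that
\begin{align*}
g_i(x)\ge\tfrac{\mu_i}2\|x-x^*\|_{(i)}^2\qquad\text{and}\qquad\grad^2g_i(x)[h]\le L_i\|h\|_{(i)}^2,\qquad\forall x,h\in\R^d.
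\end{align*}
Then $f$ is $\chi$-sublevel smooth with $\chi=16\max_ip_i^2L_i/\mu_i$.
\end{lemma}
\begin{proof}
All terms vanish at $x^*$, so it suffices to treat one of them. We drop the index $i$ from $g$, $p$, $L$ and $\mu$. Since $g\ge0$, Taylor's theorem gives $(\grad g(y)^Th)^2\le2Lg(y)\|h\|_{(i)}^2$. Hence $\grad^2(g^p)(y)[h]\le2p^2Lg(y)^{p-1}\|h\|_{(i)}^2$. For $h=z-y$ we have $\|h\|_{(i)}^2\le4(g(y)+g(z))/\mu$. The result follows from $g(y)^{p-1}(g(y)+g(z))\le2(g(y)^p+g(z)^p)$.
\end{proof}

\begin{lemma}\label{lem_poly}
Every convex polynomial of degree at most $p\ge2$ that attains its minimum is $p^4$-sublevel smooth.
\end{lemma}
\begin{proof}
On $[0,1]$, the polynomial $t\mapsto f(y+t(z-y))-f^*$ takes values in $[0,S]$, where $S=\max\{f(y),f(z)\}-f^*$. Markov's polynomial inequality~\cite{BE} states that $\max|P''|\le\frac13p^2(p^2-1)\max|P|$ on $[-1,1]$ for $P$ of degree at most $p$. After centering and rescaling, this gives $\grad^2f(y)[z-y]\le\frac23p^2(p^2-1)S$.
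\end{proof}

\begin{corollary}
For every matrix $M$, vector $b$ and positive integer $p$, the function $\|Mx-b\|_{2p}^{2p}$ is $(2p)^4$-sublevel smooth. So Theorem~\ref{thm_upper} gives a global linear rate that depends only on $p$ and $d$.
\end{corollary}

No rank, consistency or conditioning assumption is needed here. When $M$ is given explicitly and $p$ is fixed, the specialized method of~\cite{JLS} has a smaller exponent of $d$. Also, a polynomial of degree $p$ can be recovered in one round with $d^{\bigO(p)}$ queries. By contrast, the batch size in Theorem~\ref{thm_upper} is polynomial in both $p$ and $d$, and the functions in Lemma~\ref{lem_comp} need not have any finite description.

\section{Lower Bound}
We now show that the rate in Theorem~\ref{thm_upper} is optimal. In this section a query may return derivatives of all orders, and $C_2,C_3$ are sufficiently large absolute constants.

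Our constructions use a smooth maximum. Fix a smooth convex function $\sigma$ with $\sigma(r)=1$ for $r\le1/2$ and $\sigma(r)=r$ for $r\ge3/2$. For $a\ge0$ and $b>0$, set $m(a,b):=b\,\sigma(a/b)$. Then $m$ is convex, $m(a,b)\ge\max\{a,b\}$, and
\begin{align*}
m(a,b)=b\quad\text{if }a\le b/2,\qquad m(a,b)=a\quad\text{if }a\ge3b/2.
\end{align*}
With $r=a/b$, its partial derivatives are $\sigma'(r)$ and $\sigma(r)-r\sigma'(r)$, and both lie in $[0,1]$. So if $a\ge0$ and $b>0$ are smooth convex functions on $\R^d$, then $m(a,b)$ is smooth and convex. Define $T_a[h]:=\grad^2a[h]+(\grad a^Th)^2/a$, where the fraction is read as $0$ if $a=0$. Since $\sigma''$ vanishes outside $[1/2,3/2]$,
\begin{align}\label{eq_max}
\grad^2m(a,b)[h]&=\sigma'\,\grad^2a[h]+(\sigma-r\sigma')\grad^2b[h]+\frac{\sigma''}b\big(\grad a^Th-r\grad b^Th\big)^2\nonumber\\
&\le C\,(T_a[h]+T_b[h]).
\end{align}

\subsection{A Single Scale}
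\begin{lemma}\label{lem_single}
Let $N\le d/2$ be a positive even integer, $0<\alpha\le1/(5N)$, and $\kappa:=C_2(1+\alpha^2N^3)$. There is a random smooth convex function $F$, with a point $x^*$ and a quadratic form $Q$, such that $F(x^*)=0$, $\|x^*\|\le1$, and for all $x,h$
\begin{align}\label{eq_single}
F(x)\ge Q(x-x^*),\qquad\grad^2F(x)[h]\le\kappa Q(h),\qquad\|h\|^2\le Q(h)\le65N^2\|h\|^2.
\end{align}
A method that makes $N/2$ rounds of at most $W$ queries to $F$ queries a point of $\{F\le1/4\}$ with probability at most $N^2We^{-\alpha^2d/128}$.
\end{lemma}
\begin{proof}
Let $u_1,\ldots,u_N$ be a uniformly random orthonormal family. Write $c_i=u_i^Tx$, $x_\perp=x-\sum_ic_iu_i$ and $t_i=c_i-c_{i+1}$, with $c_{N+1}:=0$. We hide each link $t_i$ of this chain below a threshold $\rho(x)$.

\emph{The threshold.} Fix a smooth even function $\beta$ with $\beta(r)=r^2$ for $|r|\le1$, $0\le\beta''\le2$, and $\beta''(r)=0$ for $|r|\ge2$. Then $\beta(r)\le\min\{r^2,4|r|\}$ and $r^2\beta''(r)\le8\beta(r)$. Let
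\begin{align*}
\Psi(r,x):=r^2+\alpha^2\|x_\perp\|^2+\alpha^2\sum_{i=1}^N\beta(c_i),
\end{align*}
and let $\rho=\rho(x)$ be the unique positive solution of $\Psi(1/\rho,x/\rho)=1$. Thus $\rho$ is the value at $(1,x)$ of the norm with unit ball $\{\Psi\le1\}$. It is convex and satisfies $\rho^2\ge1+\alpha^2\|x_\perp\|^2$. It is also $\alpha$-Lipschitz, because $\Psi(r,x)\le r^2+\alpha^2\|x\|^2$.

At $w=(1,x)/\rho$ we have $\grad\Psi(w)^Tw\ge1$ and $\grad^2\Psi(w)[w]\le8$. So $\rho$ is smooth, and differentiating $\Psi(w)=1$ twice gives
\begin{align*}
\rho\,\grad^2\rho[h]=\frac{\grad^2\Psi(w)\big[(0,h)-(\grad\rho^Th)w\big]}{\grad\Psi(w)^Tw}\le4\alpha^2\|h\|^2+16(\grad\rho^Th)^2\le20\alpha^2\|h\|^2.
\end{align*}
Hence $T_{\rho^2}[h]=2\rho\grad^2\rho[h]+6(\grad\rho^Th)^2\le46\alpha^2\|h\|^2$.

\emph{The function.} Let $\mu=1/(16N^3)$ and
\begin{align*}
F_0(x):=\frac1N\sum_{i=1}^N(t_i-2)^2+\mu\|x\|^2,\qquad \hat F:=F_0-\min F_0+\frac1N\sum_{i=1}^N\big(m(t_i^2,\rho^2)-t_i^2\big).
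\end{align*}
The terms $-t_i^2$ cancel against $F_0$, so $\hat F$ is convex. Let $\hat x$ minimize $F_0$, and put $\hat Q(h):=\frac1N\sum_it_i(h)^2+\mu\|h\|^2$. Then $\hat F(x)\ge\hat Q(x-\hat x)$. Since $T_{t_i^2}[h]\le6t_i(h)^2$, the bound \eqref{eq_max} gives $\grad^2\hat F[h]\le\kappa\hat Q(h)$.

We check that $\hat F(\hat x)=0$. We have $\hat x_\perp=0$ and $c=St$, where $S$ is the upper triangular matrix of ones. Stationarity gives $t-2\cdot\mathbf 1=-S^TSt/(16N^2)$, so $\|t-2\cdot\mathbf 1\|_\infty\le\|t\|_\infty/16$. Hence $|t_i-2|\le2/15$ and $|c_i|\le3N$ at $\hat x$. It follows that $\Psi((1,\hat x)/\sqrt2)\le1/2+12\alpha^2N^2\le1$, and so $\rho(\hat x)^2\le2$. Thus $t_i^2>3\ge3\rho^2/2$ for every $i$, which gives $\hat F(\hat x)=0$.

Now \eqref{eq_single} holds for $F(x):=\hat F(4N^{3/2}x)$, $Q(h):=\hat Q(4N^{3/2}h)$ and $x^*:=\hat x/(4N^{3/2})$, and $\|x^*\|\le3/4$.

\emph{Each round reveals one vector.} We work with $\hat F$ and fix the random seed of the method. For $j\le N/2$, call $x$ \emph{$j$-typical} if $|c_i|\le\alpha\|x_\perp\|/4$ for all $i>j$. At such a point, $|c_i|<\rho$ and $t_i^2<\rho^2/4$ for all $i>j$. Each of these indices has $m(t_i^2,\rho^2)-t_i^2\ge3/4$, so $\hat F(x)\ge3/8$.

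Define $\rho_j$ like $\rho$, but with $\beta(c_i)$ replaced by $c_i^2$ for $i>j$. It depends only on $u_1,\ldots,u_j$. In a neighborhood of a $j$-typical point we have $\rho=\rho_j$, and $\hat F$ agrees with
\begin{align*}
\hat F_j:=\frac1N\Big[\sum_{i\le j}m(t_i^2,\rho_j^2)+(N-j)\rho_j^2-4c_1\Big]+\mu\|x\|^2+4-\min F_0.
\end{align*}
The number $\min F_0$ is not random, so $\hat F_j$ depends only on $u_1,\ldots,u_{j+1}$.

Consider the run in which round $j$ is answered using $\hat F_j$. Its queries in round $j$ are determined by $u_1,\ldots,u_j$. Condition on these vectors, and fix one such query $x$ and an index $i>j$. If $x$ lies in their span, it is $j$-typical. Otherwise $|c_i|/\|x_\perp\|$ has the law of $|\xi_0|/\|\xi'\|$ for independent standard Gaussians $\xi_0\in\R$ and $\xi'\in\R^{d-N}$. This ratio exceeds $\alpha/4$ with probability at most
\begin{align*}
2\,\E e^{-\alpha^2\|\xi'\|^2/32}=2(1+\alpha^2/16)^{-(d-N)/2}\le2e^{-\alpha^2d/128}.
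\end{align*}
By a union bound, outside an event of probability $N^2We^{-\alpha^2d/128}$, every query in every round $j\le N/2$ is $j$-typical. In that case this run coincides with the true run, and all its queries have $\hat F\ge3/8$.
\end{proof}

\subsection{Nesting the Scales}
To gain the factor $\log(1/\epsilon)$, we flatten the minimum of $F$ and place a small independent copy inside it. Let $F_1,\ldots,F_L$ be independent functions from Lemma~\ref{lem_single}, with minimizers $x_k^*$. Choose $D\ge33\kappa N^2$, so that
\begin{align*}
\|x-x_k^*\|^2\le F_k(x)\le D\|x-x_k^*\|^2.
\end{align*}
Let $\psi(t):=\sqrt{1+t^2}-1$, $P_k:=\psi\circ F_k$ and $s:=1/(1000D^2)$. Define $f_L:=P_L$ and, for $k<L$,
\begin{align}\label{eq_nest}
f_k:=m(P_k,b_k),\qquad b_k(x):=s^3\big[1+f_{k+1}(\pi_k(x))\big],\qquad\pi_k(x):=(x-x_k^*)/s.
\end{align}
Each $f_k$ is smooth and convex, and $f_k\ge P_k\ge0$.

\begin{lemma}\label{lem_nest}
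For every $k\le L$:
\begin{enumerate}[label=(\alph*),nosep]
\item $f_k=P_k$ on $\{F_k>1/4\}$;
\item $f_k$ has a minimizer in $B(0,2)$, $f_k^*\le1$, and $\frac15(1+\|x\|^2)\le1+f_k(x)\le4D(1+\|x\|^2)$;
\item if $k<L$, then $f_k(x)-f_k^*\ge s^3\big(f_{k+1}(\pi_k(x))-f_{k+1}^*\big)$;
\item $f_k$ is $C_3\kappa$-sublevel smooth, where $C_3$ does not depend on $L$.
\end{enumerate}
\end{lemma}
\begin{proof}
We start with a bound on $P=\psi\circ F$, for $F$ as in Lemma~\ref{lem_single}. Since $F\ge0$, \eqref{eq_single} implies $(\grad F^Th)^2\le2\kappa F\,Q(h)$. We also have $t\psi''(t)\le\psi'(t)$ and $t\psi'(t)\le2\psi(t)$ for $t\ge0$. Therefore
\begin{align}\label{eq_TP}
T_P(y)[z-y]&\le7\kappa\,\psi'(F(y))\,Q(z-y)\nonumber\\
&\le14\kappa\,\psi'(F(y))\big(F(y)+F(z)\big)\le56\kappa\big(P(y)+P(z)\big).
\end{align}

Next, (a) implies (b). The set $\{F_k\le1/4\}$ is compact, convex and contained in $B(0,2)$. By (a), $f_k$ equals $\psi(1/4)$ on its boundary and is larger outside. By convexity, $f_k\le\psi(1/4)\le1$ inside. So $f_k$ has a minimizer in this set, and $\max\{1,F_k\}\le1+f_k\le2+F_k$ everywhere. The bounds in (b) now follow from those on $F_k$ and from $\|x_k^*\|\le1$.

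We use downward induction on $k$. For $k=L$, part (a) is immediate and (d) follows from \eqref{eq_TP}. Let $k<L$ and write $r=\|x-x_k^*\|$. If $F_k(x)>1/4$, then $P_k(x)\ge F_k(x)/9$, while
\begin{align*}
b_k(x)\le4D(s^3+sr^2)\le20DsF_k(x)\le F_k(x)/50.
\end{align*}
This proves (a), and hence (b).

If $r\le5s$, then $P_k\le F_k^2/2\le625D^2s^4/2\le s^3/2\le b_k/2$, and so $f_k=b_k$. Now $b_k$ has a minimizer with $r\le2s$, and $f_k\ge b_k$ everywhere. Hence $f_k^*=s^3(1+f_{k+1}^*)\le2s^3$, and (c) follows.

For (d), suppose first that $\|y-x_k^*\|<5s$. Then $f_k=b_k$ near $y$. Since $b_k\le f_k$ and the two functions have the same minimum value, \eqref{eq_def} at $y$ is inherited from $f_{k+1}$ with the same constant.

Suppose instead that $\|y-x_k^*\|\ge5s$. By (a) for $k+1$, near $y$ the function $b_k$ equals $\tilde b:=s^3(1+P_{k+1}\circ\pi_k)$. Both $P_k$ and $\tilde b$ satisfy the final bound in \eqref{eq_TP}, and both are at most $f_k$ everywhere. So \eqref{eq_max} gives
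\begin{align*}
\grad^2f_k(y)[z-y]\le C\kappa\big(f_k(y)+f_k(z)\big).
\end{align*}
By (b) for $k+1$, we have $f_k(y)\ge b_k(y)\ge26s^3/5\ge2f_k^*$. Thus $f_k(y)+f_k(z)\le3(f_k(y)+f_k(z)-2f_k^*)$. This case does not use (d) for $k+1$, so one absolute constant $C_3$ works for all $k$.
\end{proof}

\begin{theorem}\label{thm_lower}
There is an absolute constant $\chi_0$ with the following property. For every $q\ge1$ there are $c_q,d_q>0$ such that, whenever
\begin{align*}
d\ge d_q,\qquad\chi_0\le\chi\le\sqrt d,\qquad15\log d\le\log(1/\epsilon)\le d^q,
\end{align*}
every randomized method that uses at most
\begin{align*}
c_q\,\frac{(\chi d)^{1/3}\log(1/\epsilon)}{(\log d)^{3/2}}
\end{align*}
rounds of at most $d^q$ queries fails on some $f$ satisfying Assumption~\ref{ass} with $x_0=0$, $R_0=2$ and $\Delta_0=20d^2$. That is, its output $x$ has $f(x)-f^*>\epsilon\Delta_0$ with probability at least $3/4$.
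\end{theorem}
\begin{proof}
Set $\chi_0=2C_2C_3$, $\alpha^2=128\log(4d^{2q+1})/d$ and $L=\lfloor\log(1/\epsilon)/(15\log d)\rfloor\ge1$. Let $N$ be the largest even integer with $N\le1/(5\alpha)$ and $C_3\kappa\le\chi$. Since $(\chi d)^{1/3}\le\sqrt d$, for large $d$ and some $c_q'>0$ we have
\begin{align*}
c_q'\,(\chi d)^{1/3}/\sqrt{\log d}\le N\le\sqrt d.
\end{align*}
For large $d$ we may take $D=d^2$, and then $s\ge d^{-5}$. By Lemma~\ref{lem_nest}(b,d), the function $f:=f_1$ satisfies Assumption~\ref{ass} with the stated values. We regard the output as a query in one extra round. For small $c_q$, after padding with empty rounds, we may assume there are exactly $LN/2$ rounds. We split them into $L$ epochs of $N/2$ rounds.

Write $x^{(k)}:=\pi_{k-1}\circ\cdots\circ\pi_1(x)$, with $x^{(1)}=x$. Let $f^{[k]}$ be the function obtained from \eqref{eq_nest} in place of $f_1$ when $f_k$ is replaced by $P_k$. It depends only on $F_1,\ldots,F_k$. By Lemma~\ref{lem_nest}(a), it agrees with $f$ near every point $x$ with $F_k(x^{(k)})>1/4$.

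Consider the run in which epoch $k$ is answered using $f^{[k]}$. Conditional on the seed and on $F_1,\ldots,F_{k-1}$, epoch $k$ is a method that makes $N/2$ rounds of queries to the independent function $F_k$. By Lemma~\ref{lem_single}, all its queries satisfy $F_k(x^{(k)})>1/4$, except with probability at most $N^2d^q/(4d^{2q+1})\le1/(4L)$. With probability at least $3/4$ this holds in every epoch, and then the run coincides with the true run on $f$. By Lemma~\ref{lem_nest}(c), its output satisfies
\begin{align*}
f(x)-f^*\ge s^{3(L-1)}P_L(x^{(L)})\ge d^{-15(L-1)}/36>20d^2\cdot d^{-15L}\ge\epsilon\Delta_0.
\end{align*}
Averaging over $F_1,\ldots,F_L$ gives a fixed $f$ with the required property.
\end{proof}

\section{Conclusions and Future Work}
Sublevel smoothness gives one condition under which convex functions with flat, anisotropic and badly conditioned minima can be minimized at a global linear rate. For $\chi_0\le\chi\le\sqrt d$, we have shown that the optimal number of rounds per digit of accuracy is $(\chi d)^{1/3}$, up to powers of $\log d$. In particular, no local smoothness oracle computed from a polynomial batch of derivative evaluations can improve on this rate by more than logarithmic factors.

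Our bounds do not match for $\chi$ much larger than $\sqrt d$, and they do not cover the nonconvex compositions allowed in~\cite{BRR}. The constants and batch sizes in Algorithm~\ref{alg} are large, and we have not tested it numerically. Reducing the batch size, so that the total work is competitive with sequential methods, is a natural next step.

\end{document}
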